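\documentclass{article}
\usepackage[english]{babel}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\parskip=\smallskipamount

\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\dft}{\operatorname{def}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\GS}{Gau\ss--Seidel}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Cube-Root Law for Changing the Update Order\\
in Step-Asynchronous \GS{} on M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A step-asynchronous \GS{} iteration updates every unknown once per sweep, in an
order that may change from one sweep to the next. We determine, up to a
subpolynomial factor, how much this freedom can be worth for a problem
$(sI-A)x=b$, where $A$ is a nonnegative $n\times n$ matrix and $s>\rho(A)$. No
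sequence of sweeps converges more than $n^{1/3}2^{O(\sqrt{\log n})}$ times
faster than the best fixed order. On a directed torus, with $s$ close to
$\rho(A)$, two alternating orders are $\Omega(n^{1/3})$ times faster than every
fixed order. For irreducible $A$, in the limit $s\to\rho(A)$, we obtain the
answer up to constants: if the best fixed order is $\kappa$ times faster than
Jacobi's method, every sequence of sweeps is
$O(\min\{\kappa^2,n^{1/3}\kappa,n\})$ times faster, and there are examples
attaining this bound over the whole range of $\kappa$.
\end{abstract}

\section{Introduction}

This paper concerns \emph{lower bounds on the error} of \GS{} iterations whose
update order is allowed to change. The problems are of the form $(sI-A)x=b$,
with $A\geq0$ and $s>\rho(A)$, so $sI-A$ is a nonsingular M-matrix. PageRank,
Katz's index and upwind discretizations of convection are typical instances, and
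in general none of them is symmetric.

Our starting point is Vigna's \emph{step-asynchronous} model~\cite{Vig}. Each
sweep updates every unknown once, in an order of its own, and each update may
use any of the new values already available. Vigna calls a vector $w>0$
\emph{$\sigma$-suitable} for $A$ if $Aw\leq\sigma w$, and proves that for
$\sigma<s$ every \GS{} sweep contracts the weighted supremum norm
$\max_i|e_i|/w_i$ of the error by the factor
$\max_k(\sigma-a_{kk})/(s-a_{kk})$. This factor is never smaller than the
spectral radius of the Jacobi matrix, and it could not be, because Jacobi's
method is one of the admissible sweeps. We ask how far it can be improved if we
are the ones who choose the orders.

For a fixed order the question is classical. By the Stein--Rosenberg
theorem~\cite{StR} no order is slower than Jacobi's method, and Varga~\cite{Var}
proved that in the symmetric case no order is more than twice as fast. Without
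symmetry a good order can gain much more, which is the idea behind downwind
numbering~\cite{BeW,HaP}.

Changing orders have been studied mainly for positive (semi)definite matrices.
Oswald and Zhou~\cite{OsZ} bound the error when the unknowns are reshuffled at
each sweep, and on some matrices reshuffling is polynomially faster than cyclic
updates~\cite{SuY,LeW}. Those examples have positive off-diagonal entries, so
they are not M-matrices. Recent work on Markov chains~\cite{AGL} and on
asynchronous iterations~\cite{CaM} gives convergence guarantees for greedy or
random choices of the next unknown. We know of no published bound comparing the
best sequence of orders with the best fixed order on a general M-matrix.

One might expect the two to be equivalent, as the iteration matrices are
nonnegative and there are no cancellations to exploit. Consider, however, a
random walk on the graph of the matrix. A sweep lets the walk run until it
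crosses an arc along which an old value is read, so long runs mean fast
convergence. On a cylinder of circumference $g$ whose rings are directed cycles,
every order must put such an arc in every ring. If these arcs form a seam, the
walk stops on the seam, and therefore soon meets it again. If the next sweep
moves the seam to the opposite side, a walk with no sideways drift needs about
$g^2$ steps to get there. In Section~\ref{sec:examples} we turn this into an
example with $n=g^3$ unknowns, on which two alternating orders gain a factor
$\Omega(n^{1/3})$ over every fixed order when $s$ is close to $\rho(A)$.

Our main results say that the example is extremal. Theorem~\ref{th:all} shows
that on every nonsingular M-matrix the gain is at most
$n^{1/3}2^{O(\sqrt{\log n})}$. Theorem~\ref{th:sharp} removes the second factor
for irreducible $A$ in the limit $s\to\rho(A)$, where convergence is slowest. It
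also shows that in this limit changing the order can at most square the speed-up
over Jacobi's method, up to an absolute constant.

The exponent $1/3$ has the same origin as in the theorem of Paterson, Peres,
Thorup, Winkler and Zwick on the overhang of a stack of $n$ blocks~\cite{PPTWZ}.
Their comparison between the variance and the mean absolute difference of a mass
distribution is the idea behind Proposition~\ref{prop:var}; Florescu, Peres and
R\'acz~\cite{FPR} study the associated mass-moving problem on general graphs.
Most of our work goes into assembling one order out of many.

We remark that both theorems concern sweeps that update each unknown exactly
once, without overrelaxation. For the overrelaxation allowed in~\cite{Vig} we
prove a weaker statement, Corollary~\ref{cor:sor}.

\section{Step-asynchronous schedules}
\label{sec:model}

Let $J=(sI-\Diag A)^{-1}(A-\Diag A)$ be the Jacobi matrix, and let
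$\alpha=\rho(J)<1$. Inequalities and scalar functions are applied to vectors
componentwise. We write $x^+=\max\{x,0\}$, and $[\,\cdot\,]$ is $1$ or $0$
according to whether the enclosed condition holds.

\begin{definition}
A \emph{sweep} is given by a linear order $\prec$ on the indices and a splitting
$J=L+R$, in which every entry of $J$ is assigned to one of the two summands and
$L_{ij}\neq0$ only if $j\prec i$. Its iteration matrix is $G=(I-L)^{-1}R$. An
arc $(i,j)$ is \emph{stale} for $\prec$ if $i\prec j$. A \emph{schedule} is a
finite sequence of sweeps.
\end{definition}

This is the model of~\cite{Vig} with relaxation parameter $\omega=1$, after
breaking ties in the update preorder. We use $\prec_t$, $L_t$, $R_t$, $G_t$ for
the $t$-th sweep of a schedule. When $R$ contains only the stale entries we have
ordinary \GS{} in the order $\prec$, whose matrix we denote by $G_\prec$, and we
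let
\[
\rho_*=\min_\prec\rho(G_\prec).
\]
For $\alpha>0$, the \emph{speed-up} of a schedule of $T$ sweeps is
$\ln\rho(G_T\cdots G_1)/(T\ln\alpha)$. It is the number of Jacobi iterations
that a sweep is worth when the schedule is repeated forever. Since the spectral
radius is dominated by every operator norm, our lower bounds on it apply also to
the worst-case error after $T$ sweeps, in any norm.

Unless otherwise stated, $A$ is irreducible and $n\geq2$. Then $J$ has a positive
dominant eigenvector $w$, and after a diagonal similarity we can assume that
$w=\1$. Thus $J=\alpha P$, where $P=(p_{ij})$ is irreducible and stochastic with
zero diagonal. From now on we divide $L_t$ and $R_t$ by $\alpha$, so that
\[
P=L_t+R_t,\qquad G_t=\alpha(I-\alpha L_t)^{-1}R_t.
\]
Let the row vector $\pi$ be the stationary distribution of $P$, and let
$f_{ij}=\pi_ip_{ij}$ be its \emph{flow}. We put
\[
\frac1\kappa=\min_\prec\sum_{i\prec j}f_{ij}.
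\]
We shall see in Proposition~\ref{prop:fixed} that $\kappa$ is, asymptotically as
$s\to\rho(A)$, the speed-up of the best fixed order. If $A$ has zero diagonal,
$P$ and $\kappa$ do not depend on $s$.

Let $e_0=\1$ and $e_t=G_te_{t-1}$. These vectors are positive, and
$\|G_T\cdots G_1\|_\infty=\|e_T\|_\infty$. To prove that
$\rho(G_T\cdots G_1)\geq\lambda^T$ for all schedules it is enough to prove that
$\|e_T\|_\infty\geq\lambda^T$ for all schedules, as we can repeat a schedule and
use Gelfand's formula. The identities
\[
(I-\alpha L_t)(e_{t-1}-e_t)=(I-\alpha P)e_{t-1},\qquad
(I-\alpha P)e_t=\alpha R_t(e_{t-1}-e_t)
\]
(the second is credited to Gleich in~\cite{Vig}) give by induction
\begin{equation}
\label{eq:mono}
e_{t-1}-e_t\geq\alpha L_t(e_{t-1}-e_t)\geq0.
\end{equation}

With a relaxation parameter $\omega$ the error satisfies instead
\begin{equation}
\label{eq:sor}
\tilde e_t=(1-\omega)\tilde e_{t-1}+\omega\alpha(L_t\tilde e_t+R_t\tilde e_{t-1}).
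\end{equation}
If $0<\omega\leq1$ and $\tilde e_0=\1$, induction on the updates and
$e_{t-1}\geq e_t$ give $\tilde e_t\geq e_t$. Hence our lower bounds hold also for
underrelaxed schedules.

\section{Defect and variation}

Both theorems depend on a bound for the total variation of a vector that is
almost harmonic for $P$ and small at the heads of stale arcs.

\begin{definition}
The \emph{defect} of a vector $x$ is
$\dft(x)=\pi((I-P)x)^+=\pi((P-I)x)^+$.
\end{definition}

The two expressions agree because $\pi(I-P)=0$. The $i$-th component of
$(P-I)\min\{x,y\}$ is at most that of $(P-I)x$ if $x_i\leq y_i$, and at most
that of $(P-I)y$ otherwise. Hence
\begin{equation}
\label{eq:min}
\dft(\min\{x,y\})\leq\dft(x)+\sum_{i\,:\,y_i<x_i}\pi_i((P-I)y)_i^+.
\end{equation}
In particular, truncation by a constant from above does not increase the defect.
The same holds for truncation from below, as $\dft(-x)=\dft(x)$.

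\begin{proposition}
\label{prop:var}
Given $x\geq0$ and a linear order $\prec$, let
\[
\beta=\dft(x)+\sum_{i\prec j}f_{ij}x_j,\qquad y=\min\{(x-\1)^+,\1\}.
\]
Then
\[
\sum_{i,j}f_{ij}(y_i-y_j)^+\leq\dft(x)+
\min\Bigl\{n^{1/3}\beta,\sqrt{\beta\,\pi x/2}\Bigr\}.
\]
\end{proposition}

\begin{proof}
We may assume that $\prec$ is the natural order on $\{1,\dots,n\}$. Let
$\bar y=Py$, $U=\{\,i\mid y_i>0\,\}$ and
\[
\delta_i=\sum_jp_{ij}(\bar y_i-y_j)^+=\frac12\sum_jp_{ij}|y_j-\bar y_i|.
\]
The sum to be estimated is at most $\dft(y)+\sum_{i\in U}\pi_i\delta_i$, and
$\dft(y)\leq\dft(x)$. By stationarity,
\begin{equation}
\label{eq:first}
\sum_i\pi_i\delta_i^2\leq\frac14\sum_{i,j}f_{ij}(y_j-\bar y_i)^2
=\frac14\sum_i\pi_i(y_i^2-\bar y_i^2)\leq\frac{\dft(y)}2\leq\frac\beta2.
\end{equation}
Since $\sum_{i\in U}\pi_i\leq\pi x$, the Cauchy--Schwarz inequality gives the
second term of the minimum. The first follows from~(\ref{eq:first}), H\"older's
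inequality applied to
$\pi_i\delta_i=(\pi_i\delta_i^2)^{1/3}(\pi_i^2\delta_i)^{1/3}\cdot1$, and the
estimate
\begin{equation}
\label{eq:second}
\sum_{i\in U}\pi_i^2\delta_i\leq2\beta^2,
\end{equation}
which we now prove.

For $0\leq k\leq n$, $j\leq k$ and $0\leq\theta\leq1$ define
\[
m_k(j)=\sum_{i<j}f_{ij}+\sum_{i>k}f_{ij},\qquad
g_k(\theta)=\sum_{j\leq k}m_k(j)[y_j>\theta],\qquad
E_k=\int_0^1g_k^2.
\]
Note that $m_k(k)=\pi_k$, and $m_{k-1}(j)=m_k(j)+f_{kj}$ for $j<k$. The numbers
$X_k=\sum_{j\leq k}m_k(j)x_j$ satisfy $X_n=\beta-\dft(x)$ and
$X_{k-1}\leq X_k+\pi_k((P-I)x)_k$. As $x_j>1$ on $U$, we get
$g_k\leq X_k\leq\beta$ for all $k$. We claim that
\begin{equation}
\label{eq:energy}
E_{k-1}\leq E_k+2\beta\pi_k(\bar y_k-y_k)^+-[k\in U]\,\pi_k^2\delta_k.
\end{equation}
Let $h(\theta)=\sum_{j<k}m_k(j)[y_j>\theta]$ and
$q(\theta)=\sum_jp_{kj}[y_j>\theta]$. Then $g_k=h+\pi_k[\theta<y_k]$ and
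$h\leq g_{k-1}\leq h+\pi_kq$. Moreover,
\[
\int_0^1q=\bar y_k,\qquad
\int_0^1q(1-q)=\sum_{j,l}p_{kj}p_{kl}(y_l-y_j)^+\geq\delta_k,
\]
by Jensen's inequality. If $k\notin U$ we have $g_k=h$, so
$E_{k-1}-E_k\leq2\beta\int(g_{k-1}-g_k)\leq2\beta\pi_k\bar y_k$, as required. If
$k\in U$, let $\Psi(a)=\int_0^1(h+\pi_k[\theta<a])^2\,d\theta$, so that
$E_k=\Psi(y_k)$. Since $h$ is nonincreasing and $0\leq q\leq1$, we have
$\int_0^1hq\leq\int_0^{\bar y_k}h$, and expanding the square yields
\[
E_{k-1}\leq\int_0^1(h+\pi_kq)^2\leq\Psi(\bar y_k)-\pi_k^2\delta_k.
\]
Finally $h+\pi_k\leq g_k(0)\leq\beta$, so the slope $\pi_k(2h+\pi_k)$ of $\Psi$
is between $0$ and $2\beta\pi_k$. This proves~(\ref{eq:energy}). Summing over
$k$, and using $E_0=0$, we bound the left side of~(\ref{eq:second}) by
$X_n^2+2\beta(\beta-X_n)\leq2\beta^2$.
\end{proof}

A \emph{descending chain} is a Markov chain on $\{0,\dots,n\}$ that moves at each
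step to a smaller state, until it stops at $0$. We write $\E_i$ for the
expectation when it starts at $i$. A function on the states is
\emph{superharmonic} if its expected value never increases in a step.

\begin{corollary}
\label{cor:var}
If $Y$ is superharmonic for a descending chain, $0\leq Y\leq1$ and $Y_0=0$, then
from every starting state the expected total variation of $Y$ along the
trajectory is at most $10n^{1/3}$.
\end{corollary}

\begin{proof}
Keep the states reachable from the starting state $i\geq1$, and add a transition
from $0$ to $i$. In the resulting irreducible chain, the flow of each original
arc is $\pi_0$ times the probability that the trajectory uses it. The new arc is
the only stale one for the natural order, so for $x=\1+Y$ we have
$\dft(x)\leq\pi_0$ and $\beta\leq3\pi_0$. By Proposition~\ref{prop:var} the
expected sum of the decrements of $Y$ is at most $1+3(n+1)^{1/3}\leq5n^{1/3}$.
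The sum of the increments is no larger, as $Y$ ends at zero.
\end{proof}

\section{Choosing a fixed order}

We now show that every schedule can be replaced by a fixed order at the cost of
a factor $n^{1/3+o(1)}$ in the convergence rate. All constants implicit in the
$O$ notation are absolute.

\begin{theorem}
\label{th:all}
There is an absolute constant $C$ such that for every nonnegative $n\times n$
matrix $A$ (possibly reducible), every $s>\rho(A)$ and every schedule of $T$
sweeps,
\[
\rho(G_T\cdots G_1)\geq\rho_*^{\Phi(n)T},\qquad\text{where }
\Phi(n)=n^{1/3}2^{C\sqrt{\log_2n}}.
\]
\end{theorem}

The plan is to use the order of a sweep only on a set of indices where that
sweep makes good progress, and to concatenate a few such sets. The difficulty is
that a walk may zigzag across the boundary of a set. We prevent this by letting
the threshold that defines the set vary with the index.

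Let $\nu$ be the least positive integer such that $2^{3\nu^2}\geq n$, and in this
section let
\[
c=2^\nu,\qquad k=(4c)^\nu,\qquad m=(2c^2)^\nu,\qquad\Lambda=16\nu c\,4^\nu.
\]
Then $km\geq n$, $n^{1/3}\leq k\leq2^{4\nu}n^{1/3}$ and
$\Lambda=2^{O(\sqrt{\log n})}$. A \emph{jump} of a sequence $\theta$ is an index
$i$ with $\theta_i\neq\theta_{i+1}$. It \emph{meets} a set if the closed segment
with endpoints $\theta_i$ and $\theta_{i+1}$ does.

\begin{proposition}
\label{prop:thresh}
Let $H>0$ and $\gamma=H/(4k)$. Given real numbers $\psi_i$, indexed by a block of
at most $m$ consecutive integers, there are random thresholds
$\theta_i\in(H/2,H)$ such that:
\begin{enumerate}
\item always $\psi_i\notin[\theta_i,\theta_i+\gamma)$;
\item always, for every interval $I$, at most $\Lambda(1+|I|/\gamma)$ jumps meet
$I$;
\item for every fixed sequence $y_i$ of total variation $V$, the expected number
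of changes in the sequence $[y_i\geq\theta_i]$ is at most $\Lambda(1+V/H)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\zeta$ uniformly in $(H/2,3H/4)$. For $0\leq j\leq\nu$, divide
$[\zeta,\zeta+H/4)$ into $(4c)^j$ equal half-open \emph{lanes} of level $j$. The
lanes of level $\nu$ have length $\gamma$. We build, level by level, a tree of
\emph{boxes}. A box of level $j$ is the product of an interval of indices and a
lane of level $j$, and it contains at most $(2c^2)^{\nu-j}$ of the points
$(i,\psi_i)$, strictly fewer if $j>0$. The root is the whole block times the lane
of level $0$.

Given a box of level $j<\nu$, split its indices by a fixed rule into $c$ possibly
empty intervals, each carrying at most $2c(2c^2)^{\nu-j-1}$ points of the box.
Consider these intervals in turn. Among the $4c$ sublanes, at most $2c$ contain
$(2c^2)^{\nu-j-1}$ or more of the points carried by the current interval, and
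fewer than $c$ have been given to the previous intervals. Choose uniformly one of
the remaining sublanes, which number at least $c$, to form a child box.

Let $\theta_i$ be the lower endpoint of the lane of the box of level $\nu$ over
$i$. Such a box contains no point, which is the first claim.

Charge a jump $i$ to the deepest box lying over both $i$ and $i+1$. Its lane
contains $\theta_i$ and $\theta_{i+1}$, and each box is charged fewer than $c$
times. Distinct boxes of the same level have distinct lanes, and at most
$2+|I|/\gamma$ lanes of each level meet $I$. Hence at most
$\nu c(2+|I|/\gamma)$ jumps meet $I$, which gives the second claim.

For the third, let $A_j$ be the number of indices $i$ such that the lane of the
box of level $j$ over $i$ has an endpoint between $y_i$ and $y_{i+1}$. Given
$\zeta$, a specified lane is the one over $i$ with probability at most $c^{-j}$.
Each of the $2(4c)^j$ endpoints is uniform in an interval of length $H/4$, so
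$\E A_j\leq8\cdot4^jV/H$.

Let $B_j$ be the number of boxes of level $j$ containing some point $(i,y_i)$.
Such a box either contributes to $A_j$, or contains the point $(i,y_i)$ of its
last index. For a child box the latter event requires that the parent contain
the point, and then it has conditional probability at most $1/c$. Thus
$\E B_{j+1}\leq\E B_j+\E A_{j+1}$, whence $\E B_j\leq1+8\cdot4^\nu V/H$ for
$j<\nu$.

If there is a change between $i$ and $i+1$, either $\theta_i$ lies between $y_i$
and $y_{i+1}$, or $i$ is a jump and $y_{i+1}$ lies between $\theta_i$ and
$\theta_{i+1}$. In the second case the box charged with the jump contains
$(i+1,y_{i+1})$. So there are at most $A_\nu+c\sum_{j<\nu}B_j$ changes, and the
claim follows.
\end{proof}

\begin{proposition}
\label{prop:set}
There is a $K=n^{1/3}2^{O(\sqrt{\log n})}$, with $K\geq2$, having the following
property. Let $e^\psi$ be superharmonic for a descending chain, with $\psi\geq0$
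and $\psi_0=0$, and let $H>0$. Then there is a set $S$ with
\[
\{\,i\mid\psi_i\geq H\,\}\subseteq S\subseteq\{\,i\mid\psi_i>H/2\,\}
\]
such that the number $N$ of steps entering $S$ from its complement satisfies
$\E_ie^{HN/K}\leq e^{\psi_i}$ for all $i$.
\end{proposition}

\begin{proof}
Truncating $\psi$, we may assume that $\psi\leq H$. Divide $\{1,\dots,n\}$ into
at most $k$ blocks of at most $m$ consecutive indices. Choose thresholds in each
block independently by Proposition~\ref{prop:thresh}, and let
$S=\{\,i\geq1\mid\psi_i\geq\theta_i\,\}$. The two inclusions are clear.

Put $h=\max\{H,1\}$ and $\Delta=\max\{1,\gamma/3\}\leq h$. Group the blocks into
at most $2h/\Delta$ \emph{segments} of at most $\lceil k\Delta/h\rceil$
consecutive blocks. For each segment and each integer $0\leq q\leq H/\Delta$, the
indices $i$ of the segment with $(q-1)\Delta<\psi_i<(q+2)\Delta$ form a
\emph{region}. An index belongs to at most three regions. For a chain started in
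a region $W$, let $N_W$ count the entrances into $S$ preceding the first step
out of $W$. Let
\[
\chi=\cosh(\Delta/2),\qquad\eta=\frac{\varepsilon h}{\Lambda k\log_2n},
\]
and note that $e^{\Delta/10}\leq\chi\leq e^{\Delta/2}$. We first show that, for a
small enough absolute constant $0<\varepsilon\leq1/2$ and some outcome of the
thresholds,
\begin{equation}
\label{eq:region}
\E_ie^{\eta(N_W+1)}\leq\chi\qquad\text{for all regions $W$ and all $i\in W$.}
\end{equation}

Fix $W$ and let $[a,b]=[(q-1)\Delta,(q+2)\Delta]\cap[0,H]$. Let $N_{W,B}$ count
those entrances in $N_W$ that have both ends in the block $B$. Such a step, from
$j$ to $l$, is of the \emph{first kind} if some jump in $\{l,\dots,j-1\}$ meets
$[a,b]$. There are at most $\Lambda(1+(b-a)/\gamma)$ of these in $B$. Otherwise
it is of the \emph{second kind}, and then there is no jump at all in that range:
if there were one, $\theta_j$ and $\theta_l$ would be on the same side of
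$[a,b]$, and the step would not be an entrance. Hence
\begin{equation}
\label{eq:kind}
a\leq\psi_j<\theta_j<\theta_j+\gamma\leq\psi_l\leq b.
\end{equation}

Suppose that $\gamma\geq3$. Then $h=12k\Delta$, so a segment is a single block,
and $b-a\leq\gamma$, so~(\ref{eq:kind}) is impossible. Thus $N_W\leq2\Lambda$ and
$\eta(N_W+1)\leq36\varepsilon\Delta$, which gives~(\ref{eq:region}).

Suppose now that $\gamma<3$, so that $\Delta=1$, $h<12k$ and $b-a\leq3H/h$. A
segment has $O(k/h)$ blocks, and a block has $O(\Lambda k/h)$ entrances of the
first kind. Let
\[
F(x)=\min\Bigl\{1,\frac{e^x-1}{e^b-1}\Bigr\},\qquad Y=F(\psi).
\]
Then $Y$ satisfies the hypotheses of Corollary~\ref{cor:var}. On $[a,b]$ the
slope of $F$ is at least $e^{a-b}/(1-e^{-b})\geq e^{-3}h/H$. For a step from $j$
to $l$ consider
\[
(F(\theta_j)-Y_l)^+-(F(\theta_j)-Y_j)^++[Y_j<F(\theta_j)](Y_l-Y_j).
\]
This quantity is nonnegative by convexity. If~(\ref{eq:kind}) holds, it equals
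$Y_l-F(\theta_j)\geq e^{-3}h/(4k)$. Sum it over the steps taken from $B$, up to
and including the first step out of $W$. The last terms have nonpositive
expectation. The others telescope to at most $1$ plus the total variation of
$F(\theta)$ on $B$, which is at most $\Lambda$ because at most $\Lambda$ jumps
meet any given point. We conclude that for every outcome of the thresholds
\begin{equation}
\label{eq:block}
\E_iN_{W,B}=O(\Lambda k/h).
\end{equation}

Next, fix a trajectory, and extend the values of $\psi$ that it takes in $B$
before leaving $W$ to a step function on $B$ with the same total variation
$V_B$. By Proposition~\ref{prop:thresh}, the mean of $N_{W,B}$ over the
thresholds is at most $\Lambda(1+V_B/H)$. By Corollary~\ref{cor:var} and the
bound on the slope of $F$, we have $\E_i\sum_BV_B\leq10e^3n^{1/3}H/h$. As
$n^{1/3}\leq k$, the mean over the thresholds of $\sum_B\E_iN_{W,B}$ is
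$O(\Lambda k/h)$, too.

The numbers $\E_iN_{W,B}$ are therefore independent nonnegative random
variables, each bounded by some $U=O(\Lambda k/h)$ that also bounds the mean of
their sum $\Sigma$. Since $e^x\leq1+2x$ on $[0,1]$, the mean of $e^{\Sigma/U}$ is
at most $e^2$. Hence $\Sigma>U(2+\ln4n)$ has probability at most $1/(4n)$. There
are at most $3n$ pairs $(i,W)$, and only $O(k/h)$ steps can pass between the
blocks of a segment. So for some outcome, which we fix,
\[
\E_iN_W\leq K'=O(\Lambda(k/h)\log n)\qquad\text{for all $W$ and $i\in W$.}
\]
As in Khasminskii's lemma, the Markov property gives
$\E_i\binom{N_W}l\leq(K')^l$ for all $l$. Since $\eta\leq12\varepsilon$ and
$\eta K'=O(\varepsilon)$, for small $\varepsilon$ we obtain
\[
\E_ie^{\eta(N_W+1)}\leq\frac{e^\eta}{1-(e^\eta-1)K'}=1+O(\varepsilon),
\]
and~(\ref{eq:region}) follows in this case as well.

We now divide the trajectory into \emph{phases}. A phase starting at $i\geq1$
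ends with the first step out of the region given by the segment of $i$ and by
$q=\lfloor\psi_i/\Delta\rfloor$. If $M$ is the number of phases,
(\ref{eq:region}) and the Markov property give $\E_i(e^{\eta N}\chi^{-M})\leq1$.

At most $2h/\Delta$ phases end by leaving their segment, and each of the others
changes $\psi$ by at least $\Delta$. If $\delta$ is the change of $\psi$ in a
phase, the conditional expectation of $e^{\delta/2}\cosh(\delta/2)=(1+e^\delta)/2$
is at most one. The changes add up to $-\psi_i\geq-H$, so the product of the
factors $\cosh(\delta/2)$ has expectation at most $e^{H/2}$. Therefore
$\E_i\chi^M\leq\chi^{2h/\Delta}e^{H/2}\leq e^{3h/2}$.

By the Cauchy--Schwarz inequality $\E_ie^{\eta N/2}\leq e^{3h/4}$, and so
$\E_ie^{\eta(N+1)/2}\leq e^h$. Let $K=4\Lambda k(\log_2n)/\varepsilon$. Jensen's
inequality with exponent $H/(2h)$ gives
\[
\E_ie^{H(N+1)/K}\leq e^{H/2}\qquad\text{for all }i.
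\]
This proves the statement when $\psi_i\geq H/2$. Otherwise $i\notin S$, and since
$e^\psi-1$ is nonnegative and superharmonic the chain reaches $S$ with
probability $p\leq(e^{\psi_i}-1)/(e^{H/2}-1)$. Applying the last display at the
first state in $S$, we get $\E_ie^{HN/K}\leq1+p(e^{H/2}-1)\leq e^{\psi_i}$.
\end{proof}

To put the sets together we use suitable vectors. By H\"older's inequality, a
weighted geometric mean of $1$-suitable vectors for several nonnegative matrices
is $1$-suitable for their entrywise geometric mean with the same weights (this
is a form of Kingman's convexity theorem~\cite{Kin}).

\begin{proof}[Proof of Theorem~\ref{th:all}]
All iteration matrices are block triangular with respect to the strongly
connected components of $A$, and orders can be chosen independently on different
components. Components with one index contribute only null eigenvalues. As
$\Phi$ is increasing, we may assume that $A$ is irreducible and $n\geq2$, and use
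the notation of Section~\ref{sec:model}. Write $\|e_T\|_\infty=e^{-\mu T}$, where
$\mu>0$, and let $\psi_t=\ln(e_{t-1}/e_t)\geq0$. Then
$\sum_t\psi_t(i)\geq\mu T$ for all $i$.

Fix $t$ and $H>0$, and number the indices according to $\prec_t$. Consider the
descending chain that moves from $i$ to $j\geq1$ with probability
$\alpha(L_t)_{ij}e_t(j)/e_t(i)$, and to $0$ with the remaining probability
$\alpha(R_te_{t-1})_i/e_t(i)$. With $\psi_t(0)=0$, inequality~(\ref{eq:mono})
says that $e^{\psi_t}-1$ is superharmonic, so Proposition~\ref{prop:set} provides
a set $S$. Let $z_i=e_t(i)\,\E_ie^{HN/K}\leq e_{t-1}(i)$, and obtain $L'$ from
$L_t$ by multiplying by $e^{H/K}$ the entries of the arcs entering $S$.
Conditioning on the first step,
\[
z=\alpha L'z+\alpha R_te_{t-1}\geq\alpha(L'+R_t)z.
\]
We also have $e_t=\alpha(L_t+R')e_t$, where $R'$ is $R_t$ with the $j$-th column
multiplied by $e^{\psi_t(j)}$. Call an arc $(i,j)$ \emph{marked} by $(t,H)$ if
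$j\in S$ and either $i\notin S$ or $i\prec_tj$. As $\psi_t>H/2\geq H/K$ on $S$,
the vector $\sqrt{ze_t}$ is $1$-suitable for the matrix obtained from $\alpha P$
by multiplying the marked entries by $e^{H/(2K)}$.

We now choose pairs $(t_1,H_1),\dots,(t_p,H_p)$ whose sets $S_1,\dots,S_p$ cover
all indices, and such that
\[
\sum_a\frac1{H_a}\leq\frac Q\mu,\qquad Q=O(\log^3n).
\]
For each index $i$ having some $\psi_t(i)\geq n\mu$ we take one such pair
$(t,n\mu)$. These pairs contribute at most $1/\mu$ to the sum. Let
$b=\lceil\log_22n\rceil$, and consider the $b$ values $H=2^{l-1}\mu$, for
$0\leq l<b$. If $i$ is one of the remaining indices, the terms
$\psi_t(i)\geq\mu/2$ add up to at least $\mu T/2$. So for one of these $H$ we
have $H\leq\psi_t(i)<2H$ for at least $\mu T/(4bH)$ values of $t$. For each $H$
we take $\lceil(4bH/\mu)\ln2n\rceil$ independent uniform values of $t$. An index
is left uncovered with probability at most $1/(2n)$, so some outcome covers all
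of them. Each $H$ contributes $O(b(\log n)/\mu)$ to the sum, as required.

Take the geometric mean of the corresponding suitable vectors, with weights
proportional to $1/H_a$. We obtain a vector $u>0$ that is $1$-suitable for the
matrix obtained from $\alpha P$ by dividing by $\lambda=e^{-\mu/(2KQ)}$ every
entry marked by at least one pair.

Let $a(i)$ be the least $a$ such that $i\in S_a$. Declare $i\prec j$ if
$a(i)>a(j)$, or if $a(i)=a(j)=a$ and $i\prec_{t_a}j$. Every stale arc $(i,j)$ of
this order is marked by the pair of index $a(j)$. Hence the splitting $P=L+R$ of
$G_\prec$ satisfies $\alpha(L+R/\lambda)u\leq u$, which implies
$G_\prec u\leq\lambda u$. We conclude that $\rho_*\leq\lambda$, that is,
$\|e_T\|_\infty\geq\rho_*^{2KQT}$, and $2KQ\leq\Phi(n)$ for a large enough $C$.
\end{proof}

\section{Convergence close to the spectral radius}

Our second bound is stated in terms of $\kappa$ rather than $\rho_*$. It holds
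for all $s>\rho(A)$, and it becomes a comparison with the best fixed order as $s$
approaches $\rho(A)$. We make no attempt to optimize the constants.

\begin{theorem}
\label{th:sharp}
Let $A$ be a nonnegative irreducible matrix of order $n\geq2$, and let
$s>\rho(A)$. Then every schedule has speed-up at most
\[
\Gamma=\min\bigl\{2^{16}\kappa^2,\;2^{10}n^{1/3}\kappa,\;n\bigr\}.
\]
\end{theorem}

We study a schedule by running it on the inconsistent system $(I-P)\xi=\1$, whose
iterates drift to infinity. Given $\xi_0$, let
\begin{equation}
\label{eq:xi}
\xi_t=\1+L_t\xi_t+R_t\xi_{t-1},\qquad d_t=\xi_t-\xi_{t-1},\qquad
r_t=\1-(I-P)\xi_t.
\end{equation}
Direct substitution gives
\begin{equation}
\label{eq:dr}
(I-L_t)d_t=r_{t-1},\qquad R_td_t=r_t,\qquad(I-P)d_t=r_{t-1}-r_t,\qquad\pi r_t=1.
\end{equation}
Every $r\geq0$ with $\pi r=1$ occurs as $r_0$, because the range of $I-P$ is the
kernel of $\pi$. The map $r_0\mapsto r_T$ is linear and preserves this simplex,
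so it has a fixed point. We choose $\xi_0$ accordingly. Then all $d_t$ and $r_t$
are nonnegative, and we can extend them, and the schedule, with period $T$. Since
$(I-P)(\xi_T-\xi_0)=0$ and $\pi d_t\geq\pi r_{t-1}=1$,
\[
\sum_{t=1}^Td_t=vT\1
\]
for some $v\geq1$, which we call a \emph{drift} of the schedule.

\begin{proposition}
\label{prop:drift}
If $v$ is a drift of a schedule of $T$ sweeps, then
$\|e_T\|_\infty\geq\alpha^{vT}$. The speed-up of the schedule is at most $v$, and
$v\leq n$.
\end{proposition}

\begin{proof}
Let $c_t$ satisfy the recurrence for $\xi_t$ in~(\ref{eq:xi}) with $c_0=0$. Since
$e_t=\alpha(L_te_t+R_te_{t-1})$, Jensen's inequality and induction on the updates
give $e_t\geq\alpha^{c_t}$. The matrices $(I-L_t)^{-1}R_t$ are stochastic, so
$\xi_T-c_T$ is the image of $\xi_0$ under a stochastic matrix. At an index $i$
minimizing $\xi_0$ we thus have
\begin{equation}
\label{eq:clock}
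c_T(i)\leq\xi_T(i)-\xi_0(i)=vT.
\end{equation}
This gives the first claim. The second follows because $v$ is also a drift of
every repetition of the schedule. Finally, for every $t$ and $k$,
\[
1\geq\sum_{i\preceq_tk}\pi_i((I-L_t)d_t)_i
\geq\sum_{i\preceq_tk}\pi_id_t(i)-\sum_{j\prec_tk}\pi_jd_t(j)=\pi_kd_t(k).
\]
Hence $\pi d_t\leq n$ for all $t$, and $v\leq n$.
\end{proof}

The next proposition explains the meaning of $\kappa$. The perturbation argument
is classical (cf.~\cite{Var}).

\begin{proposition}
\label{prop:fixed}
We have $2\leq\kappa\leq n$. The speed-up of the best fixed order is at most
$\kappa$, and its ratio to $\kappa$ tends to one as $s\to\rho(A)$.
\end{proposition}

\begin{proof}
Let $P=L+R$ be the splitting of $G_\prec$, and let
$\varphi=\pi R\1=\sum_{i\prec j}f_{ij}$. With $T=1$ we have $d_1=v\1$ and
$1=\pi Rd_1=v\varphi$, so the speed-up of $\prec$ is at most $1/\varphi\leq n$.
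The values of $\varphi$ for an order and for its reverse add up to one, whence
$\kappa\geq2$.

As $s\to\rho(A)$, we have $\alpha\to1$, and $P$ tends to an irreducible matrix.
Since $\rho(G_\prec)\geq\alpha^n$, we can write $\rho(G_\prec)=e^{-\tau}$ with
$\tau\to0$. A nonnegative dominant eigenvector $x$ of $G_\prec$ satisfies
$x=\alpha(L+e^\tau R)x$, so $\ln\rho(L+e^\tau R)=-\ln\alpha$. The left side is
smooth in $\tau$ and in the entries, because the Perron root is simple. At
$\tau=0$ it vanishes and has derivative $\varphi$. Hence
$-(\ln\alpha)/\tau=\varphi+o(1)$ for each of the finitely many orders.
\end{proof}

We shall build a fixed order from a weighted cover, by a correlated random
rounding in the style of Kleinberg and Tardos~\cite{KlT}. The \emph{cost} of a
linearly ordered set $S$ of indices is the flow of the arcs leaving $S$ plus the
flow of the stale arcs within $S$.

\begin{proposition}
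\label{prop:round}
Suppose that finitely many ordered sets $S_a$ have weights $\lambda_a>0$, and
that every index belongs to sets of total weight at least $Z>0$. Then
\[
\frac Z\kappa\leq\sum_a\lambda_a\operatorname{cost}(S_a).
\]
\end{proposition}

\begin{proof}
Give each $S_a$ an independent exponential clock of rate $\lambda_a$, and assign
each index to the earliest set containing it. Sort the indices by the clock of
their set, breaking ties by the order of that set. An index $i\in S_a$ is
assigned to $S_a$ with probability at most $\lambda_a/Z$. In that case an arc
$(i,j)$ can be stale only if it leaves $S_a$ or is stale within $S_a$. The
expected stale flow is thus at most
$\sum_a\lambda_a\operatorname{cost}(S_a)/Z$, and it is at least $1/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
By Proposition~\ref{prop:drift}, it is enough to bound a drift $v$ by the first
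two terms of $\Gamma$. Sums over $t$ will range over one period. The entries of
$d_t$ may span many orders of magnitude, and to avoid paying for each of them we
smooth over time. Let
\[
u_t=\sum_{l\geq0}2^{-l}d_{t+l},\qquad q_t=\sum_{l\geq0}2^{-l}r_{t+l}.
\]
Then $0<u_{t+1}\leq2u_t$, $\sum_tu_t=2vT\1$ and $\pi q_t=2$. Moreover
$(I-P)u_t=q_{t-1}-q_t\leq r_{t-1}$, so $\dft(u_t)\leq1$.

For $k\in\mathbb Z$, the vector
\[
g_{t,k}=(P-I)(u_t-2^k)^+-[u_t>2^k]\,(P-I)u_t
\]
is nonnegative by convexity, and
$\pi g_{t,k}=\pi\bigl([u_t>2^k](q_{t-1}-q_t)\bigr)$, where products of vectors
are componentwise. Let $\ell_t=\lceil\log_2u_t\rceil$. Using
$\pi(q_{t-1}-q_t)=0$, periodicity and $\ell_{t+1}\leq\ell_t+\1$, we get
\begin{equation}
\label{eq:tele}
\sum_{t,k}\pi g_{t,k}=\sum_t\pi\bigl(\ell_t(q_{t-1}-q_t)\bigr)
=\sum_t\pi\bigl((\ell_{t+1}-\ell_t)q_t\bigr)\leq2T.
\end{equation}

Consider the tent functions
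\[
\tau_k(x)=2(x-2^{k-1})^+-3(x-2^k)^++(x-2^{k+1})^+.
\]
At each $x>0$ they are nonnegative, at most two are nonzero, and they add up to
$x$. Among their left derivatives $\tau_k'(x)$ one is $2$, one is $-1$ and the
others vanish. Since
\[
(I-P)\tau_k(u_t)=\tau_k'(u_t)\,(I-P)u_t-2g_{t,k-1}+3g_{t,k}-g_{t,k+1},
\]
we obtain from~(\ref{eq:tele})
\[
\sum_{t,k}\dft(\tau_k(u_t))\leq3\sum_t\dft(u_t)+3\sum_{t,k}\pi g_{t,k}\leq9T.
\]
Now let
\[
z_{t,k}=\min\{\tau_k(u_t),d_t\},\qquad
\beta_{t,k}=\dft(z_{t,k})+\sum_{i\prec_tj}f_{ij}z_{t,k}(j).
\]
Only finitely many $z_{t,k}$ are nonzero, and $\sum_{t,k}\pi z_{t,k}\leq2vT$. For
given $t$ and $i$ there are at most two $k$ with $d_t(i)<\tau_k(u_t(i))$, and
$(P-I)d_t\leq r_t$. So~(\ref{eq:min}) gives $\sum_{t,k}\dft(z_{t,k})\leq11T$.
Also $\sum_kz_{t,k}\leq2d_t$ and
$\sum_{i\prec_tj}f_{ij}d_t(j)\leq\pi R_td_t=1$. Altogether,
\[
\sum_{t,k}\beta_{t,k}\leq13T.
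\]

Let $\lambda_k=2^k/10$. For each nonzero $z_{t,k}$ apply
Proposition~\ref{prop:var} to $x=z_{t,k}/\lambda_k$ and $\prec_t$. The sum
estimated there is the mean flow leaving $\{\,i\mid y_i>\theta\,\}$, for $\theta$
uniform in $(0,1)$. Hence one of these sets, which we call $S_{t,k}$ and order by
$\prec_t$, satisfies
\[
\lambda_k\operatorname{cost}(S_{t,k})\leq\beta_{t,k}+
\min\Bigl\{n^{1/3}\beta_{t,k},\sqrt{\beta_{t,k}\,\pi z_{t,k}/2}\Bigr\}.
\]
Here we bounded the stale flow within the set by $\sum_{i\prec_tj}f_{ij}x_j$,
using that $x>1$ on it. Note that $S_{t,k}$ contains every $i$ with
$z_{t,k}(i)\geq2\lambda_k$.

Fix an index $i$, and call $t$ \emph{good} if $d_t(i)\geq u_t(i)/4$. The other
values of $t$ contribute at most $vT/2$ to $\sum_td_t(i)=vT$. For a good $t$,
choose $k$ so that $8\lambda_k<u_t(i)\leq16\lambda_k$. Then
$\tau_k(u_t(i))\geq4\lambda_k$ and $d_t(i)>2\lambda_k$, so $i\in S_{t,k}$, and
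$\lambda_k\geq d_t(i)/16$. If we give $S_{t,k}$ weight $\lambda_k$, every index
is therefore covered with weight at least $vT/32$. Proposition~\ref{prop:round}
and the Cauchy--Schwarz inequality yield
\[
\frac v{32\kappa}\leq13+\min\bigl\{13n^{1/3},\sqrt{13v}\bigr\}.
\]
Thus $v\leq832n^{1/3}\kappa$. Moreover, either $v\leq13$ or
$v\leq64\kappa\sqrt{13v}$, and in both cases $v\leq2^{16}\kappa^2$.
\end{proof}

The range of relaxation parameters in~\cite{Vig} is contained in
$0<\omega<2/(1+\alpha)$. In that range we can bound the number of sweeps needed
to halve the error, although for $\omega>1$ we make no claim on the asymptotic
rate.

\begin{corollary}
\label{cor:sor}
Under the hypotheses of Theorem~\ref{th:sharp}, let $0<\omega\leq2/(1+\alpha)$,
and let the initial error be the dominant eigenvector $w$ of $J$. Then
step-asynchronous SOR needs at least $\alpha/(2(1-\alpha)\Gamma)$ sweeps to halve
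the norm $\max_i|e_i|/w_i$ of the error, whatever the schedule.
\end{corollary}

\begin{proof}
The vectors $c_t$ in the proof of Proposition~\ref{prop:drift} are nondecreasing
in $t$, by~(\ref{eq:dr}) with $r_0=\1$. By~(\ref{eq:sor}), $z_t=\1-\tilde e_t$
satisfies
\[
z_t=(1-\omega)z_{t-1}+\omega\alpha(L_tz_t+R_tz_{t-1})+\omega(1-\alpha)\1.
\]
Let $\eta=(1-\alpha)/\alpha$. By induction on the updates,
\[
|z_t|\leq|1-\omega|\eta c_t+\omega\alpha\eta(c_t-\1)+\omega(1-\alpha)\1
=(|1-\omega|+\omega\alpha)\eta c_t\leq\eta c_t.
\]
We have just shown that $v\leq\Gamma$, so~(\ref{eq:clock}) gives
$\|\tilde e_T\|_\infty\geq1-\eta\Gamma T$.
\end{proof}

\section{Examples}
\label{sec:examples}

Since $G_t=\sum_{l\geq0}(\alpha L_t)^l\alpha R_t$, the entries of
$G_T\cdots G_1$ are sums over walks, each weighted by the product of the entries
of $J$ along it. A walk first runs until it has crossed an arc of $R_T$, then
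until it has crossed an arc of $R_{T-1}$, and so on down to $R_1$. We call these
$T$ crossings its \emph{stops}.

\subsection{PageRank on a torus}

Let $g\geq2$ be even and $\ell\geq0$. The graph $X(g,\ell)$ has a cylinder of
vertices $(a,b)$, with $a\in\mathbb Z/g\mathbb Z$ and $0\leq b<g^2$. It has
\emph{ring arcs} $(a,b)\to(a+1,b)$, and arcs $(a,b)\to(a-1,b+1)$ for $b<g^2-1$.
Each vertex $(a,g^2-1)$ has moreover a \emph{return arc}. If $\ell=0$, this arc
leads to $(a-1,0)$. Otherwise it leads to the first vertex of a path
$z_1\to\dots\to z_\ell$, and $z_\ell$ has an arc to every vertex $(a,0)$.

We let $A=P$ be the transition matrix of the simple random walk on $X(g,\ell)$,
so $n=g^3+\ell$ and $\alpha=1/s$. For $\ell=0$ the graph is a directed torus, and
$P$ is doubly stochastic. Up to a scalar, our system is then that of PageRank on
the reversed torus, with damping factor $\alpha$.

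For $c\in\{0,g/2\}$, the order $\prec^c$ takes the rings by decreasing $b$, each
in the sequence $a=c-1,c-2,\dots,c-g$, and then $z_\ell,\dots,z_1$. Its stale
arcs are the return arcs and the ring arcs entering the column $a=c$.

\begin{theorem}
\label{th:torus}
For $X(g,\ell)$ we have $\kappa=(2g^2+\ell)/(g+1)$. If
$e^{-1}\leq\alpha^{g^2+\ell}<1$, ordinary \GS{} sweeps alternating between
$\prec^0$ and $\prec^{g/2}$ have speed-up at least $(g^2+\ell)/160$.
\end{theorem}

\begin{proof}
Consider the $g^2$ rings, and for each $a$ the cycle of length $g^2+\ell$ through
$(a,0)$ that uses no ring arc. Their sum is a circulation of total mass
$g(2g^2+\ell)$ that gives equal mass to the arcs leaving any one vertex, so it is
proportional to $f$. Every order has a stale arc on each of these $g^2+g$ cycles,
and $\prec^0$ has exactly one. This gives the value of $\kappa$.

Run the random walk from any vertex, with stops defined by the two orders in
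alternation. On the cylinder, lift $a$ to an integer that increases by one along
ring arcs and decreases by one otherwise. This is a martingale with unit steps.
Up to the first return arc it makes at most $2g^2$ steps in expectation, two for
each ring. Two consecutive stops preceding that arc end in the columns $0$ and
$g/2$, so the martingale moves by at least $g/2$ between them. If there are $M$
such stops, orthogonality of martingale increments gives
$(\E M-1)g^2/4\leq2g^2$, that is, $\E M\leq9$.

Hence the expected number of stops up to and including the second return arc is
at most $20$, and with probability at least $1/2$ there are at most $40$. The
walk takes at least $g^2+\ell$ steps from the first return to the second.
Therefore
\[
\|G_{40}\cdots G_1\|_\infty\leq\frac{1+\alpha^{g^2+\ell}}2\leq\alpha^{(g^2+\ell)/4},
\]
where we used that $(1+e^{-x})/2\leq e^{-x/4}$ for $0\leq x\leq1$.
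\end{proof}

On the torus, every fixed order has speed-up less than $2n^{1/3}$ by
Proposition~\ref{prop:fixed}. Two orders have speed-up at least $n^{2/3}/160$ as
soon as $\alpha\geq\exp(-n^{-2/3})$. So the exponent $1/3$ in
Theorem~\ref{th:all} cannot be lowered. By adding the path we see that all three
terms of Theorem~\ref{th:sharp} are needed.

\begin{corollary}
\label{cor:tight}
For every $n$ and every $2\leq\kappa_0\leq n$ there is an irreducible stochastic
matrix $A$ of order at most $11n$, with $2\kappa_0/3\leq\kappa\leq5\kappa_0$, on
which two alternating orders have speed-up at least
$\min\{\kappa_0^2,n^{1/3}\kappa_0,n\}/160$ for all $s>1$ close enough to $1$.
\end{corollary}

\begin{proof}
Let $g_0=\min\{\kappa_0,n^{1/3},n/\kappa_0\}\geq1$. Apply Theorem~\ref{th:torus}
with an even $g\in[g_0,2g_0]$ and $\ell=\lceil g\kappa_0\rceil$.
\end{proof}

\subsection{Katz's index with strong damping}

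Far from the spectral radius the quadratic law fails, in the sense that $\kappa$
cannot be replaced in Theorem~\ref{th:sharp} by the actual speed-up of the best
fixed order. Start from $X(g,g)$. Add the arcs $(a,b)\to(a-1,b')$ for all $b'>b$,
and the arcs $(a,b)\to z_1$ and $z_g\to(a,b)$ for all $a$ and $b$. Let $A$ be the
$0$--$1$ adjacency matrix of this graph, which has $n=g^3+g$ vertices.

\begin{proposition}
For this matrix and every $s\geq n^2$, all fixed orders have speed-up at most
$6$, whereas alternating between $\prec^0$ and $\prec^{g/2}$ has speed-up at
least $g/8$.
\end{proposition}

\begin{proof}
We have $J=A/s$ and $s^{-1}\leq\alpha\leq s^{-1/2}$. Any order has a stale arc in
each of the $g^2$ rings, so there are a column $a$ and rings $b_1<\dots<b_g$ such
that all arcs $(a,b_i)\to(a+1,b_i)$ are stale. The cycle
\[
(a,b_1),(a+1,b_1),(a,b_2),\dots,(a+1,b_g),z_1,\dots,z_g
\]
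has $3g$ arcs, of which $j\geq g$ are stale. Thus $G_\prec^j$ has a diagonal
entry at least $s^{-3g}$, and $\rho(G_\prec)\geq s^{-3}\geq\alpha^6$.

The stale arcs of $\prec^c$ are the ring arcs entering column $c$ and the arcs
entering $z_1$. Take three consecutive stops of a walk under the alternating
schedule. If one of the first two enters $z_1$, the next is at least $g$ steps
later. Otherwise the first two end in opposite columns, and they are at least
$g/2$ steps apart. So a walk with $2j+1$ stops has length at least $jg/2$. The
walks of length $l$ from a given vertex have total weight at most
$(n/s)^l\leq s^{-l/2}$. Hence $\|G_{2j+1}\cdots G_1\|_\infty\leq2s^{-jg/4}$ for
all $j$, and $\rho(G_2G_1)\leq s^{-g/4}\leq\alpha^{g/4}$.
\end{proof}

\subsection{Symmetric matrices}

The examples above are necessarily nonsymmetric: Varga's bound for a fixed order
extends, with the same constant, to all schedules.

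\begin{proposition}
If $A$ is nonnegative, irreducible and symmetric, $n\geq2$ and $s>\rho(A)$, then
every schedule has speed-up at most $2$.
\end{proposition}

\begin{proof}
For $i\neq j$ the flow $f_{ij}$ is proportional to $w_ia_{ij}w_j$, so it is
symmetric, and $P$ is self-adjoint for $\langle x,y\rangle=\sum_i\pi_ix_iy_i$. As
$d_t\geq0$ and the reverse of every arc of $L_t$ is in $R_t$, we have
$\langle d_t,L_td_t\rangle\leq\langle d_t,R_td_t\rangle$. By the Cauchy--Schwarz
inequality and~(\ref{eq:dr}),
\[
Tv^2\leq\sum_t\langle d_t,d_t\rangle\leq\sum_t\langle d_t,r_{t-1}+r_t\rangle
=2vT-\langle\xi_T,(I-P)\xi_T\rangle+\langle\xi_0,(I-P)\xi_0\rangle.
\]
The last two terms cancel, because $\xi_T-\xi_0$ is constant. Hence $v\leq2$.
\end{proof}

\section{Conclusions}

On nonsingular M-matrices of order $n$, the largest factor by which changing the
order of \GS{} sweeps can improve on the best fixed order is $n^{1/3+o(1)}$. For
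irreducible matrices in the limit $s\to\rho(A)$ it is $\Theta(n^{1/3})$, and
Theorem~\ref{th:sharp} and Corollary~\ref{cor:tight} describe, up to constants,
how it depends on the quality of the best fixed order. In all our extremal
examples two orders are enough.

We do not know whether the factor $2^{O(\sqrt{\log n})}$ can be removed from
Theorem~\ref{th:all}. Our arguments also leave open the asymptotic rate of
overrelaxed schedules, and they do not apply to methods that return to an unknown
before the sweep is complete.

\end{document}
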